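\documentclass[a4paper,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\db}{\bar\partial}
\newcommand{\da}{\dagger}
\newcommand{\tends}{\rightsquigarrow}

\begin{document}

\title{Non-holomorphic functions of deformed Ginibre matrices:\\ operator limit and a perimeter law for eigenvector non-orthogonality}
\author{Claude}
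\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=A+G$, where $G$ is a complex Ginibre matrix and $A$ is deterministic, bounded in norm and convergent in $*$-moments. Let $T$ be the large $N$ limit of $X$ in a von Neumann algebra. We prove that $f(X)$ has a limit $f(T)$ for every compactly supported function $f$ such that $\db f$ is a measure, although $\frac1N\tr f(X)f(X)^\da$ diverges unless $f$ is holomorphic in the bulk. This gives $T$ a multiplicative, non-holomorphic functional calculus with values in unbounded operators. The fraction of singular values of $f(T)$ above $t$, multiplied by $t$, tends to $2\pi^{-3/2}\int\sqrt{O_1}\,|\db f|$, where $O_1$ is the one-point eigenvector correlation function, defined through the regularized resolvent. In particular, the density of small angles between the invariant subspaces belonging to a Lipschitz domain and to its complement is proportional to the length of the boundary in the metric $\sqrt{O_1}\,|dz|$. For this class of operators, the results realize the proposal of Nowak and Tarnowski to extend the non-orthogonality of eigenvectors to von Neumann algebras.
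\end{abstract}

\section{Introduction}

Non-normal operators govern linear stability in fluids, lasers and networks~\cite{TE}. In such problems one often has to separate a group of modes from the rest, for instance the growing ones from the decaying ones. This amounts to applying a function which need not be holomorphic on the spectrum. For a normal operator the result is as large as the function. For a non-normal one its size is decided by the eigenvectors.

The statistical theory of these eigenvectors began with Chalker and Mehlig~\cite{CM}. For $X=\sum_i\lambda_i|R_i\rangle\langle L_i|$ they studied the overlaps $O_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle$, and found that $O_{ii}$ is of order $N$ in the Ginibre ensemble. Janik et al.~\cite{JNNPZ} expressed the one-point function $O_1$, the large $N$ density of $N^{-2}\sum_iO_{ii}\delta_{\lambda_i}$, through a regularized resolvent. Nowak and Tarnowski~\cite{NT} obtained the two-point function of unitarily invariant ensembles from planar diagrams; see~\cite{Bou} for a recent derivation. The law of $O_{ii}$~\cite{BD,Fyo}, its universality~\cite{Osm}, higher correlations~\cite{CR} and the decay of overlaps~\cite{CEX} have also been established in various models.

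The point of departure in~\cite{NT} is the identity
\begin{equation}
\frac1N\tr f(X)f(X)^\da=\frac1N\sum_{i,j}f(\lambda_i)\overline{f(\lambda_j)}\,O_{ij},\qquad f(X)=\sum_if(\lambda_i)|R_i\rangle\langle L_i|. \label{eq:HS}
\end{equation}
In their summary, Nowak and Tarnowski speculate that non-orthogonality of eigenvectors has a meaning for operators in von Neumann algebras. There is an obstacle to this. The limiting operators typically have no eigenvectors, so one would like to see the overlaps through functions of the operator. Holomorphic functions see too little: for biunitarily invariant ensembles the limit of \eqref{eq:HS} depends only on the spectral radius~\cite{NT}. Other functions meet the $|z-w|^{-4}$ singularity of the two-point function, and \eqref{eq:HS} diverges. We show that $f(X)$ nevertheless converges. Its limit has a heavy tail, and the tail measures $O_1$.

Throughout the paper
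\[
X=A+G,
\]
where $G$ is an $N\times N$ matrix of independent centered complex Gaussians of variance $1/N$. The matrices $A=A_N$ are deterministic, satisfy $\sup_N\|A_N\|<\infty$, and converge in $*$-moments to an element $a$ of a von Neumann algebra with a faithful normal tracial state $\tau$. They need not be normal. By asymptotic freeness~\cite{MS}, $X$ converges in $*$-moments to $T=a+\mathsf c$, with $\mathsf c$ a standard circular element $*$-free from $a$. We denote by $\cU$ the $*$-algebra of closed, densely defined operators affiliated with the von Neumann algebra generated by $T$. We put
\begin{equation}
q(z)=\inf\left\{x>0:\ \tau\left[(|z-a|^2+x^2)^{-1}\right]\le1\right\},\qquad O_1(z)=\frac{q(z)^2}{\pi}, \label{eq:q}
\end{equation}
and call $\{q>0\}$ the bulk. We take \eqref{eq:q} as the definition of $O_1$. It agrees with the resolvent formula of~\cite{JNNPZ,NT}, see \eqref{eq:O1res}. For $A=0$ it is the Chalker--Mehlig function $(1-|z|^2)_+/\pi$.

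Our functions are the Cauchy transforms of compactly supported complex measures,
\[
f_\nu(\lambda)=\int\frac{d\nu(z)}{z-\lambda},\qquad \db f_\nu=-\pi\nu .
\]
We call this class $\cF$ and write $\|\nu\|$ for the total variation. It contains every compactly supported integrable function whose $\db$-derivative is a measure, hence all compactly supported functions of bounded variation. The eigenvalues of $X$ have a joint density, so $f(X)$ is defined almost surely. They stay in a fixed disk with probability tending to one, so the behavior of $f$ at infinity is immaterial.

\begin{theorem}[Functional calculus]\label{th:calc}
For every $z\in\CC$ the operator $z-T$ is invertible in $\cU$. There is a unique linear map $f\mapsto f(T)$ from $\cF$ to $\cU$ such that $f_{\delta_z}(T)=(z-T)^{-1}$, and $f_{\nu^{(k)}}(T)\to f_\nu(T)$ in measure whenever $\nu^{(k)}\to\nu$ weak-$*$ on a fixed compact set. It satisfies $(fg)(T)=f(T)g(T)$ whenever $f,g,fg\in\cF$, and
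\begin{equation}
\tau\log\left(1+f(T)^\da f(T)\right)\le\frac6\pi\,\|\db f\|. \label{eq:weak}
\end{equation}
\end{theorem}

\begin{theorem}[Large $N$ limit]\label{th:conv}
Let $f_1,\dots,f_k\in\cF$ and let $p$ be a non-commutative $*$-polynomial. The empirical distribution of the singular values of $p(X,f_1(X),\dots,f_k(X))$ converges weakly, in probability, to the distribution of $|p(T,f_1(T),\dots,f_k(T))|$.
\end{theorem}

\begin{theorem}[Tail]\label{th:tail}
For every $f\in\cF$,
\begin{equation}
\lim_{t\to\infty}t\;\tau\left(\mathbf 1_{(t,\infty)}(|f(T)|)\right)=\frac{2}{\pi^{3/2}}\int\sqrt{O_1}\;d|\db f|. \label{eq:tail}
\end{equation}
\end{theorem}

If $f$ is not holomorphic in the bulk, then $f(T)$ is not even integrable, and \eqref{eq:HS} tends to infinity in probability. For an indicator function the theorems describe the geometry of invariant subspaces.

\begin{corollary}[Perimeter law]\label{co:per}
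Let $D$ be a bounded Lipschitz domain. Let $\theta_1,\theta_2,\dots$ be the principal angles between the span of the right eigenvectors of $X$ with eigenvalues in $D$ and the span of the remaining ones. Then $\frac1N\sum_j\delta_{\theta_j}$ converges weakly, in probability, to a deterministic measure $\sigma_D$, and
\begin{equation}
\lim_{\theta\to0}\frac{\sigma_D([0,\theta])}{\theta}=\frac1{\pi^{3/2}}\oint_{\partial D}\sqrt{O_1(z)}\,|dz|. \label{eq:per}
\end{equation}
The range and kernel projections of the idempotent $\mathbf 1_D(T)$ are the Haagerup--Schultz projections of $T$ for $D$ and $\CC\setminus D$.
\end{corollary}

The closest earlier results come from operator algebras. Haagerup and Schultz~\cite{HS09} constructed an invariant subspace for every operator in a II$_1$ factor and every Borel set. Their proof integrates the resolvent of a perturbed operator over a circle, in $L^p$ with $p<1$. Schultz~\cite{Sch} organized these subspaces into unbounded idempotents, which defines $f(T)$ when $f$ takes finitely many values. Dykema and Krishnaswamy-Usha~\cite{DK} proved that, for circular and circular free Poisson operators, the smallest angle between two complementary subspaces of this kind can be zero. Formula \eqref{eq:per} gives the exact density of small angles, for every Lipschitz domain and every deformation $a$ as above. On the matrix side, fluctuations of $f(X)$ are known for holomorphic $f$~\cite{EJ}. To our knowledge, the calculus, the convergence and the law \eqref{eq:tail} for non-rational $f$ are new already for $A=0$.

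The argument is arranged as follows. In Section~\ref{sec:rm} we linearize a rational function as $r(\lambda)=u^\da(Z-\lambda)^{-1}v$ and bound $r(X)$ in terms of $\|u\|\|v\|$ and the non-normality of $Z$. At large $N$ the bound does not depend on the number of poles. In Section~\ref{sec:calc} we show that a slight non-normality of $Z$ can buy a large reduction of $\|u\|\|v\|$, which leads to Theorems~\ref{th:calc} and~\ref{th:conv}. Section~\ref{sec:tail} contains a matching lower bound and the proofs of Theorem~\ref{th:tail} and Corollary~\ref{co:per}. Examples are collected in Section~\ref{sec:ex}, and Section~\ref{sec:sum} is a summary. Two estimates on individual eigenvectors are proved in Appendix~\ref{app}.

\section{Rational functions of non-Hermitian random matrices}\label{sec:rm}

We write $\av{\cdot}$ for the expectation, and use $\tau$ also for $\frac1N\tr$ on $N\times N$ matrices. We fix $r_0\ge\sup_N\|A_N\|+3$, so that $\|X\|\le r_0$ with probability tending to one. We take $r_0$ so large that the measures under discussion live in a square contained in the disk $|z|\le r_0$. Constants $C,c>0$ may depend on $r_0$, but never on $N$ or on the number of poles.

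\subsection{Convergence in measure}

For a matrix $Y$, or for $Y\in\cU$, let
\[
\cN_Y(t)=\tau\left(\mathbf 1_{(t,\infty)}(|Y|)\right),\qquad \|Y\|_0=\tau\min(1,|Y|),\qquad \Lambda(Y)=\tau\log(1+Y^\da Y).
\]
We recall some standard facts~\cite{FK}. One has $\cN_{Y+Y'}(t+t')\le\cN_Y(t)+\cN_{Y'}(t')$. The quantity $\|Y\|_0$ is the infimum of the normalized rank of $Y_0$ plus $\tau|Y_1|$ over all splittings $Y=Y_0+Y_1$, so it is subadditive. It metrizes convergence in measure, for which $\cU$ is complete. Convergence in measure implies weak convergence of the distribution of $|Y|$, so $\Lambda$ is lower semicontinuous. Clearly
\begin{equation}
\cN_Y(t)\le2\Lambda(Y/t),\qquad \|Y\|_0^2\le2\Lambda(Y). \label{eq:cheb}
\end{equation}

For random matrices $Y_N$ and $y\in\cU$ we write $Y_N\tends y$ if for every $\epsilon>0$ there is a $*$-polynomial $p$ with
\[
\|y-p(T)\|_0<\epsilon,\qquad\limsup_{N\to\infty}\av{\|Y_N-p(X)\|_0}<\epsilon .
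\]
Then the singular value distribution of $Y_N$ converges in probability to the distribution of $|y|$. In particular $0\tends y$ forces $y=0$. The relation $\tends$ is preserved by sums, products, adjoints, and bounded continuous functions of Hermitian elements. Indeed, on families with $\sup_Y\cN_Y(t)\to0$ as $t\to\infty$ these operations are uniformly continuous for $\|\cdot\|_0$, independently of the dimension, and a continuous function of a bounded Hermitian element is a norm limit of polynomials.

\subsection{Linearization}

Let $Z$ be an $n\times n$ matrix with eigenvalues $z_1,\dots,z_n$, let $u,v\in\CC^n$, and let $r(\lambda)=u^\da(Z-\lambda)^{-1}v$. The function $r$ is unchanged by the gauge transformations
\begin{equation}
(Z,u,v)\longmapsto(gZg^{-1},\,g^{-\da}u,\,gv),\qquad g\in GL_n(\CC),\quad g^{-\da}=(g^\da)^{-1}. \label{eq:gauge}
\end{equation}
The departure of $Z$ from normality is $d(Z)^2=\tr ZZ^\da-\sum_j|z_j|^2$. It is the sum of the squared moduli of the off-diagonal entries in a Schur form of $Z$.

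For $n\times n$ matrices $M,M'\ge0$ we introduce the $2nN\times2nN$ matrix
\[
\cL=\begin{pmatrix}M&Z-X\\-(Z-X)^\da&M'\end{pmatrix}.
\]
Here and below $n\times n$ matrices act on the first factor of $\CC^n\otimes\CC^N$, and $X,A,G$ act on the second. For $n=1$ this is essentially the quaternionic linearization used in~\cite{JNNPZ,NT}. If $M=vv^\da$ and $M'=uu^\da$, we factor out the off-diagonal part of $\cL$ and use $\det(1+YY')=\det(1+Y'Y)$ to get
\begin{equation}
\frac1N\log\det\cL=\Lambda(r(X))+\sum_{j=1}^n\tau\log|z_j-X|^2 . \label{eq:lin}
\end{equation}

The last sum will be compared with the electrostatic potential
\begin{equation}
\Phi_N(z)=\max_{p\ge0}\left\{\tau\log(|z-A|^2+p)-p\right\}. \label{eq:Phi}
\end{equation}
The maximum is attained at $p=q_N(z)^2\le1$, where $q_N$ is given by \eqref{eq:q} with $A$ in place of $a$. Let $\Phi$ be the potential defined with $a$. For $p>0$ the expression in \eqref{eq:Phi} and its strictly decreasing $p$-derivative are continuous in $z$ and converge locally uniformly as $N\to\infty$. Restricting to $p\ge\epsilon$ lowers the maximum by at most $\epsilon$. Hence $\Phi_N\to\Phi$, $q_N\to q$, and $q$ is continuous.

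\subsection{Averages at finite $N$}

We bound $\av{\log\det\cL}$ from above with fermions and from below with bosons. Put $B=Z-A$, and for $n\times n$ matrices $P\ge0$ let
\[
J_B(P)=\frac1N\log\det(BB^\da+P)-\tr P .
\]
Take $Z$ in Schur form and let $d_j^2=\sum_{k\neq j}|Z_{jk}|^2$. The diagonal blocks of $BB^\da+P$ are $(z_j-A)(z_j-A)^\da+d_j^2+P_{jj}$. The Hadamard--Fischer inequality and \eqref{eq:Phi} give
\begin{equation}
J_B(P)\le\sum_j\Phi_N(z_j)+d(Z)^2 , \label{eq:had}
\end{equation}
and the same bound holds for $J_{B^\da}$.

\begin{lemma}\label{le:ferm}
Let $N\ge2$, $M=vv^\da$, $M'=uu^\da$ and $\|u\|^2=\|v\|^2=b\le1$. Then
\[
\frac1N\log\av{\det\cL}\le\sum_j\Phi_N(z_j)+d(Z)^2+6b+\frac{Cn^2\log N}{N}.
\]
If $Z$ is diagonal, $|z_j|\le r_0$ and $|u_j|=|v_j|$, then $6b$ can be replaced by $2\sum_jq_N(z_j)|u_j|^2+Cb^{4/3}$.
\end{lemma}

\begin{proof}
We start from a duality of a known type~\cite{Gre,LZ}. Write $\det\cL$ as a Berezin integral over $N$-component Grassmann vectors $\psi_j,\chi_j$, $j\le n$, attached to the two blocks. The average over $G$ produces $\exp[\frac1N\sum_{j,k}(\bar\psi_j\psi_k)(\bar\chi_k\chi_j)]$. So does the average of $\exp[\bar\psi Q\psi+\bar\chi Q^\da\chi]$ over an $n\times n$ matrix $Q$ of independent complex Gaussians of variance $1/N$. Therefore
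\[
\av{\det\cL}=\av{\det\begin{pmatrix}Q+M&B\\-B^\da&Q^\da+M'\end{pmatrix}}
=\av{\det\begin{pmatrix}Q&B\\-B^\da&Q^\da\end{pmatrix}e^{N\tr(MQ^\da+M'Q-MM')}}.
\]
The second equality holds for every polynomial in $Q,Q^\da$, as one checks on the exponential generating function.

By the Hadamard--Fischer inequality, the last determinant has modulus at most $\det(BB^\da+QQ^\da)^{1/2}\det(B^\da B+Q^\da Q)^{1/2}$. Moreover $\tr MM'\ge0$, and $|x^\da Qx|\le\frac12x^\da(|Q|+|Q^\da|)x$ for every vector $x$. Keeping a factor $e^{-\tr QQ^\da}$ of the Gaussian weight for the integration, we obtain
\[
\frac1N\log\av{\det\cL}\le\frac{n^2\log N}{N}+\frac12\max_{P\ge0}\Psi_B(P)+\frac12\max_{P\ge0}\Psi_{B^\da}(P),
\]
where $\Psi_B(P)=J_B(P)+\frac1N\tr P+\tr(M+M')P^{1/2}$.

Let $P$ maximize $\Psi_B$. Suppose that its largest eigenvalue $p$ is positive, with unit eigenvector $x$. The derivative of $\Psi_B$ in the direction $xx^\da$ vanishes. Since $BB^\da+P\ge p\,xx^\da$, the derivative of the logarithmic term is at most $1/p$. Thus $\frac12\le p^{-1}+p^{-1/2}$, and so $P\le9$. Together with \eqref{eq:had} this gives $\Psi_B(P)\le\sum_j\Phi_N(z_j)+d(Z)^2+9n/N+6b$. The same holds for $B^\da$, which proves the first claim.

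If $Z$ is diagonal, \eqref{eq:had} is an equality at $P_0=\diag(q_N(z_j)^2)$, so $P_0$ maximizes $J_B$. For $0\le P\le9$ the second derivative of $J_B$ in a Hermitian direction $H$ is at most $-(\|B\|^2+9)^{-2}\tr H^2$. Hence $J_B(P)\le J_B(P_0)-cy^2$ with $y=\|P-P_0\|$. Also $\|P^{1/2}-P_0^{1/2}\|\le\sqrt y$. It follows that
\[
\Psi_B(P)\le\sum_j\Phi_N(z_j)+\frac{9n}N+\tr(M+M')P_0^{1/2}+\sup_{y\ge0}\,(2b\sqrt y-cy^2).
\]
The supremum is $Cb^{4/3}$, and again the same holds for $B^\da$.
\end{proof}

For the bosonic formula let $M,M'>0$. Then $\det\cL=(\det M')^N\det[M+(Z-X)M'^{-1}(Z-X)^\da]$, and the inverse of the last determinant is a Gaussian integral over $\phi=(\phi_1,\dots,\phi_n)\in(\CC^N)^n$. Put $\Omega_{jk}=\phi_k^\da\phi_j/N$. Then $\phi^\da W\phi=N\tr W\Omega$ for every $n\times n$ matrix $W$, and $G^\da\phi$ is a Gaussian vector of covariance $\Omega\otimes1$. Averaging over it gives
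\begin{equation}
\av{\frac1{\det\cL}}=\int\frac{d\phi}{\pi^{nN}}\;\det(M'+\Omega)^{-N}\exp\left[-N\tr M\Omega-\phi^\da B(M'+\Omega)^{-1}B^\da\phi\right]. \label{eq:bos}
\end{equation}

We also use two bounds of Banks, Kulkarni, Mukherjee and Srivastava~\cite[Lemma 3.3 and Theorem 1.5]{BKMS}. In our normalization they state that, for all $z$, all $x>0$ and all open sets $E$,
\begin{equation}
\mathbb P\left(s_{\min}(z-X)<x\right)\le N^2x^2,\qquad\Big\langle\sum_{\lambda_i\in E}O_{ii}\Big\rangle\le\frac{N^2}{\pi}\operatorname{area}(E). \label{eq:BKMS}
\end{equation}

\begin{lemma}\label{le:pot}
For all $z\in\CC$ and $N\ge2$ one has $\left|\av{\tau\log|z-X|^2}-\Phi_N(z)\right|\le C\log N/N$.
\end{lemma}

\begin{proof}
The upper bound follows from Jensen's inequality and Lemma~\ref{le:ferm} with $n=1$, $b=0$. For the lower bound take $n=1$ and $M=M'=\eta$ in \eqref{eq:bos}, and substitute $\xi=\phi/\sqrt{\eta+\Omega}$. Then $\|\xi\|^2<N$ and $(\eta+\Omega)^{-N}d\phi=(1+\Omega/\eta)\,d\xi$. Hence, for every $p>0$,
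\[
\av{\det(|z-X|^2+\eta^2)^{-1}}\le\Big(1+\frac1{N\eta^2}\Big)\int_{\|\xi\|^2<N}\frac{d\xi}{\pi^N}\,e^{-\|B^\da\xi\|^2}\le\Big(1+\frac1{N\eta^2}\Big)\frac{e^{Np}}{\det(BB^\da+p)} .
\]
Choose $\eta=N^{-2}$ and apply Jensen's inequality. Removing $\eta$ changes the mean of $\log\det$ by at most $2N\eta\av{s_{\min}(z-X)^{-1}}$, which is at most $4$ by \eqref{eq:BKMS}.
\end{proof}

\subsection{A bound independent of the number of poles}

\begin{proposition}\label{pr:key}
For all $Z,u,v$ and $N\ge2$,
\begin{equation}
\av{\Lambda(r(X))}\le d(Z)^2+6\|u\|\|v\|+\frac{Cn^2\log N}N . \label{eq:key}
\end{equation}
Every $z-T$ is invertible in $\cU$, and $\tau\log|z-T|^2=\Phi(z)$. Moreover $r(X)\tends r(T)$, and
\begin{equation}
\Lambda(r(T))\le d(Z)^2+6\|u\|\|v\|. \label{eq:keyT}
\end{equation}
For a finitely supported measure $\nu$ in the disk $|z|\le r_0$, and for $s>0$ with $s\|\nu\|\le1$,
\begin{equation}
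\Lambda(f_\nu(T))\le6\|\nu\|,\qquad\Lambda(sf_\nu(T))\le2s\int q\,d|\nu|+C(s\|\nu\|)^{4/3}. \label{eq:upper}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\|u\|^2=\|v\|^2=b$. For $b\le1$, \eqref{eq:key} follows from \eqref{eq:lin}, Jensen's inequality and the two lemmas. For $b>1$ use $\Lambda(Y)\le\Lambda(Y/b)+2\log b$.

Taking $r(\lambda)=\eta/(z-\lambda)$ and using Lemma~\ref{le:pot}, we find in the limit
\[
\Phi(z)\le\tau\log(|z-T|^2+\eta^2)\le\Phi(z)+6\eta .
\]
So $\tau\log|z-T|^2=\Phi(z)$ is finite, a known formula~\cite{BYZ}, and $z-T$ has no kernel. The limiting singular value distribution of $z-X$ thus has no atom at zero. Therefore $(|z-X|^2+\eta^2)^{-1}(z-X)^\da$ approximates $(z-X)^{-1}$ in $\av{\|\cdot\|_0}$ when $N\to\infty$ and then $\eta\to0$. This proves $(z-X)^{-1}\tends(z-T)^{-1}$, hence $r(X)\tends r(T)$. Fatou's lemma gives \eqref{eq:keyT}.

For \eqref{eq:upper} take $Z=\diag(z_j)$ and $\bar u_jv_j=s\nu(\{z_j\})$ with $|u_j|=|v_j|$. The first bound is \eqref{eq:keyT} with $s=1$. The second follows in the same way from the second part of Lemma~\ref{le:ferm}.
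\end{proof}

\section{Non-holomorphic functional calculus}\label{sec:calc}

\subsection{Preliminaries}

We approximate $f_\nu$ by rational functions, using the Richter--Tchakaloff theorem~\cite{BT}. It states that for a finite positive measure concentrated on a Borel set $E$, and for $k$ real integrable functions, there is a positive measure with at most $k$ atoms, all in $E$, which gives these functions the same integrals.

Write $d\nu=\omega\,d|\nu|$ with $|\omega|=1$, and let $K\ge3$. Apply the theorem to $|\nu|$ with the functions $1$, $q$, and the real and imaginary parts of $\omega z^i\bar z^j$, $i+j<K$. Multiplying the result by $\omega$, we get a measure $\nu_K$ with at most $2K^2$ atoms, which we call a \emph{cubature of order $K$}. It agrees with $\nu$ on polynomials in $z,\bar z$ of degree less than $K$, and
\[
\|\nu_K\|=\|\nu\|,\qquad\int q\,d|\nu_K|=\int q\,d|\nu| .
\]

The difference of two cubatures is not small in total variation, so \eqref{eq:upper} does not show that $f_{\nu_K}(T)$ converges. The cancellation is captured by the gauge freedom \eqref{eq:gauge}. The logarithmic cutoff in the next lemma is inspired by Voiculescu's theorem that normal operators are diagonal up to small Hilbert--Schmidt perturbations~\cite{Voi}.

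\begin{lemma}\label{le:gauge}
Let $\nu$ consist of $n$ atoms in a disk of radius $\ell$, and annihilate all polynomials in $z,\bar z$ of degree less than $K$, where $K\ge3$. Then for $1\le m\le K$ and $s>0$,
\begin{equation}
\av{\Lambda(sf_\nu(X))}\le\frac{8\ell^2\log^2m}{\log K}+\frac{6s\|\nu\|}m+\frac{Cn^2\log N}N . \label{eq:cancel}
\end{equation}
The same bound, without the last term, holds for $\Lambda(sf_\nu(T))$.
\end{lemma}

\begin{proof}
On the $n$-dimensional space $L^2(|\nu|)$ let $Z$ be multiplication by $z$, and let $u=1$, $v=\omega$. This triple represents $f_\nu$, and $\|u\|\|v\|=\|\nu\|$. Let $H_k$ be the subspace of polynomials in $z,\bar z$ of degree less than $k$. For $1\le k<K$ let $\Pi_k$ be the projection onto $H_k\ominus H_{k-1}$, which has rank at most $k$. Put $\Pi_K=1-\sum_{k<K}\Pi_k$. Then $\Pi_1u=u$, and $\Pi_Kv=v$ by assumption.

Both $Z$ and $Z^\da$ map $H_k$ into $H_{k+1}$, so $Z$ is block tridiagonal. Taking the trace of $ZZ^\da=Z^\da Z$ over $H_k$ shows that $\Pi_{k+1}Z\Pi_k$ and $\Pi_kZ\Pi_{k+1}$ have the same Hilbert--Schmidt norm $\beta_k$. These blocks do not change when the center of the disk is subtracted from $Z$, so $\beta_k^2\le k\ell^2$.

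Apply \eqref{eq:gauge} with $g=\sum_k(K/k)^\gamma\,\Pi_k$, where $\gamma=\log m/\log K\le1$. The vector $v$ is unchanged and $u$ is divided by $m$. With $t_k=(1+1/k)^\gamma\le1+\gamma/k$,
\[
d(gZg^{-1})^2=\sum_{k<K}\beta_k^2\,(t_k-t_k^{-1})^2\le4\gamma^2\ell^2\sum_{k<K}\frac1k\le8\gamma^2\ell^2\log K .
\]
It remains to use \eqref{eq:key} and \eqref{eq:keyT}.
\end{proof}

\subsection{Construction of $f(T)$}\label{sec:constr}

For $K'\ge K$ apply Lemma~\ref{le:gauge} to $\nu_{K'}-\nu_K$ with $m=\log K$. This gives
\begin{equation}
\Lambda\left(f_{\nu_{K'}}(T)-f_{\nu_K}(T)\right)\le\epsilon_K:=\frac{8r_0^2(\log\log K)^2+12\|\nu\|}{\log K}. \label{eq:epsK}
\end{equation}
By \eqref{eq:cheb}, $f_{\nu_K}(T)$ converges in measure. We define $f_\nu(T)$ to be the limit. The same argument gives the same limit for any finitely supported measures with uniformly bounded supports and norms which agree with $\nu$ on polynomials of growing degree. Hence the map is linear and extends the rational calculus. By lower semicontinuity, \eqref{eq:upper} and the operator bound of Lemma~\ref{le:gauge} extend to compactly supported measures. This proves \eqref{eq:weak}.

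Let $\nu^{(k)}\to0$ weak-$*$ on a compact set. The norms $\|\nu^{(k)}\|$ are then bounded. For fixed $K$, the moments of $\nu^{(k)}$ of degree less than $K$ tend to zero. They can therefore be matched by measures $\rho^{(k)}$ on a fixed finite set, with $\|\rho^{(k)}\|\to0$. Applying Lemma~\ref{le:gauge} to $\nu^{(k)}-\rho^{(k)}$ and \eqref{eq:upper} to $\rho^{(k)}$, and then letting $K\to\infty$, we get $\|f_{\nu^{(k)}}(T)\|_0\to0$. This is the continuity claimed in Theorem~\ref{th:calc}. Uniqueness follows, because $\nu_K\to\nu$ weak-$*$. Multiplicativity is proved at the end of the next subsection.

\subsection{Convergence of matrices}

The matrix $f(X)$ depends on the values of $f$ at individual eigenvalues, while the error term in \eqref{eq:cancel} allows fewer than $\sqrt N$ poles. We therefore apply \eqref{eq:cancel} in small squares, scale by scale, until we come close to the eigenvalue spacing. The last step uses two lemmas, proved in Appendix~\ref{app}. Let $S$ be the matrix whose columns are the right eigenvectors of unit length, and let $\kappa_i=\sqrt{O_{ii}}$. Singular values are ordered as $s_1\ge s_2\ge\dots$

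\begin{lemma}\label{le:kernel}
If $|z|,|w|\le r_0$, $|z-w|\le\ell$ and $N^{-1/2}\log N\le\ell\le1$, then
\[
\Big\langle\frac1N\sum_{|\lambda_i|\le r_0}\kappa_i\Big|\frac1{z-\lambda_i}-\frac1{w-\lambda_i}\Big|\Big\rangle\le C\sqrt N\,\ell\log N .
\]
\end{lemma}

\begin{lemma}\label{le:gram}
For every $\alpha\in(0,1)$ there is $\beta>0$ such that $s_{\lceil\alpha N\rceil}(S)\le N^{-\beta}$ with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
It is enough to prove $f_\nu(X)\tends f_\nu(T)$. By Proposition~\ref{pr:key} and Section~\ref{sec:constr}, this follows from
\begin{equation}
\limsup_{N\to\infty}\av{\|f_\nu(X)-f_{\nu_{K_0}}(X)\|_0}\le\sqrt{2\epsilon_{K_0}}\qquad\text{for every fixed }K_0\ge3. \label{eq:goal}
\end{equation}
In this proof constants may depend on $\nu$. Fix $\alpha\in(0,\frac14)$, take $\beta$ from Lemma~\ref{le:gram}, and fix $0<\delta<\min(\beta/8,1/20)$. Put $K=\lceil N^\delta\rceil$.

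Let $\nu$ be supported in a half-open square of side $\ell_0$. Divide it into $K^{2j}$ squares of side $\ell_j=\ell_0K^{-j}$. Let $\nu^j$ be the sum of cubatures of order $K$ of the restrictions of $\nu$ to these squares. Let $j_*$ be the largest integer with $K^{2j_*+9}\le N$. Then $j_*\le1/(2\delta)$, and for large $N$
\[
N^{-1/2}\log N\le\ell_{j_*}\le N^{-1/2+6\delta}.
\]

\emph{Macroscopic scale.} The measure $\nu^0-\nu_{K_0}$ has at most $4K^2$ atoms. As in \eqref{eq:epsK}, we get $\av{\|f_{\nu^0}(X)-f_{\nu_{K_0}}(X)\|_0}^2\le2\epsilon_{K_0}+o(1)$.

\emph{Mesoscopic scales.} Let $\square$ be a square of generation $j<j_*$, and let $\rho$ be the restriction of $\nu^{j+1}-\nu^j$ to it. This measure has at most $4K^4$ atoms, annihilates polynomials of degree less than $K$, and has norm at most $2|\nu|(\square)$. By \eqref{eq:cheb}, $\|Y\|_0\le\frac1N+2\int_{1/N}^1\Lambda(Y/t)\,dt$. Hence \eqref{eq:cancel} with $m=\log^2N$ gives
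\[
\av{\|f_\rho(X)\|_0}\le C\left(\frac{\ell_j^2(\log\log N)^2}{\log K}+\frac{|\nu|(\square)}{\log N}+\frac{K^8\log N}N\right).
\]
Summing over the $K^{2j}\le NK^{-9}$ squares and over $j<j_*$, we obtain
\[
\av{\|f_{\nu^{j_*}}(X)-f_{\nu^0}(X)\|_0}\le\frac C\delta\left(\frac{(\log\log N)^2}{\log K}+\frac1{\log N}+\frac{\log N}K\right)\longrightarrow0 .
\]

\emph{Microscopic scale.} Let $h=f_\nu-f_{\nu^{j_*}}$. The measure $\nu-\nu^{j_*}$ has zero mass on each square of generation $j_*$. If $w(z)$ is the center of the square containing $z$, then
\[
h(\lambda)=\int\Big(\frac1{z-\lambda}-\frac1{w(z)-\lambda}\Big)\,d(\nu-\nu^{j_*})(z).
\]
The rows of $S^{-1}$ have lengths $\kappa_i$. So $h(X)=SHS'$, where $H=\diag(\kappa_ih(\lambda_i))$ and $S'$ has rows of unit length. By Lemma~\ref{le:kernel} and Markov's inequality, $\tau|H|\le N^{8\delta}$ with probability tending to one. Also $\tau|S'|^2=1$. For $k=\lceil\alpha N\rceil$ we get, with probability tending to one,
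\[
s_{3k}(h(X))\le s_k(S)\,s_k(H)\,s_k(S')\le\alpha^{-3/2}N^{8\delta-\beta}\longrightarrow0 .
\]
Thus $\limsup_N\av{\|h(X)\|_0}\le3\alpha$. Adding the three contributions and letting $\alpha\to0$ proves \eqref{eq:goal}.
\end{proof}

If $f,g,fg\in\cF$, then $(fg)(X)-f(X)g(X)=0$ almost surely. Hence $0\tends(fg)(T)-f(T)g(T)$, which completes the proof of Theorem~\ref{th:calc}.

\section{Heavy tails and the one-point eigenvector correlation function}\label{sec:tail}

\subsection{Lower bound}

We now show that the second bound in \eqref{eq:upper} is sharp as $s\to0$. The reason is that non-normality of $Z$ has a definite cost, which at small $s$ outweighs any gain from a gauge transformation.

\begin{lemma}\label{le:lower}
Let $\nu$ be supported in a compact subset $E$ of the bulk. Let $\varphi$ be holomorphic in a neighborhood of $E$, with $|\varphi|\le q$ on $E$. Then
\[
\Lambda(sf_\nu(T))\ge2s\Big|\int\varphi\,d\nu\Big|-C's^{3/2}\qquad\text{for }0<s\le s_0,
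\]
where $C'$ and $s_0$ depend on $\nu$ only through $\|\nu\|$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $E$ and $\varphi$. The cubatures of $\nu$ are supported in $E$, and $\cN_{f_{\nu_K}(T)}(t)\le12\|\nu\|/t$ by \eqref{eq:cheb} and \eqref{eq:upper}. By uniform integrability $\Lambda(sf_{\nu_K}(T))\to\Lambda(sf_\nu(T))$. So we may assume that $\nu$ has $n$ atoms $z_j$. Let $Z=\diag(z_j)$, $\bar u_jv_j=s\nu(\{z_j\})$, $M=vv^\da+\epsilon$ and $M'=uu^\da+\epsilon$, with $\epsilon>0$.

\emph{The cost of non-normality.} Suppose that $gZg^{-1}=Z_d+U$, with $Z_d$ diagonal and $U$ strictly upper triangular. Put
\[
P=q(Z_d)^2,\quad B_0=Z_d-A,\quad\tilde B=B_0+U,\quad H=B_0B_0^\da+P,\quad\Gamma=H^{1/2}+UB_0^\da H^{-1/2}.
\]
Since $P$ commutes with $B_0$, multiplying out gives
\[
\tilde B\tilde B^\da+P=\Gamma\Gamma^\da+UP(B_0^\da B_0+P)^{-1}U^\da\ \ge\ \Gamma\Gamma^\da+c\,UU^\da .
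\]
The matrix $\Gamma$ is block triangular, so $|\det\Gamma|^2=\det H$. Moreover $\|\Gamma\|\le C+\|U\|$, and the largest singular value of $U\otimes1$ has multiplicity at least $N$. Hence
\begin{equation}
J_{\tilde B}(P)\ge J_{B_0}(P)+c\min(1,\|U\|^2),\qquad\lim_{N\to\infty}J_{B_0}(P)=\sum_j\Phi(z_j). \label{eq:cost}
\end{equation}

\emph{The bosonic integral.} Fix $\Omega_0\ge0$. By Schur's theorem we can write $M'+\Omega_0=g^\da g$ with $gZg^{-1}$ upper triangular. Take $P$ as above and $W=g^{-1}Pg^{-\da}$. Insert $1=e^{N\tr W\Omega-\phi^\da W\phi}$ in \eqref{eq:bos}, and restrict the integral to those $\phi$ for which $\Omega$ is close to $\Omega_0$. There $M'+\Omega$ lies between $g^\da g/(1+\delta)$ and $(1+\delta)g^\da g$, and $|\tr(W-M)(\Omega-\Omega_0)|\le\delta$. Here $\delta>0$ is arbitrary, and the neighborhood does not depend on $N$. We use these bounds and then extend the Gaussian integral to all $\phi$. Since $g(W+Bg^{-1}g^{-\da}B^\da)g^\da=P+\tilde B\tilde B^\da$, this part of \eqref{eq:bos} is at most
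\[
e^{(2n+1)\delta N}\,\frac{e^{N\tr(W-M)\Omega_0}}{\det(\tilde B\tilde B^\da+P)}.
\]
The exponent satisfies
\[
\tr(W-M)\Omega_0=\tr(W-M)(g^\da g-M')\le\tr P-\|gv\|^2-\|q(Z_d)g^{-\da}u\|^2+\tr MM' .
\]
Finitely many such neighborhoods cover $\{\Omega\ge0,\ \tr\Omega\le y\}$. The region $\tr\Omega>y$ contributes at most $(2/\epsilon^2)^{nN}e^{-\epsilon yN/2}$, which is negligible for large $y$. Jensen's inequality and \eqref{eq:cost} now give
\[
\liminf_{N\to\infty}\frac1N\av{\log\det\cL}\ge\sum_j\Phi(z_j)+I-\tr MM',
\]
where
\[
I=\inf_g\left\{c\min(1,\|U\|^2)+\|gv\|^2+\|q(Z_d)g^{-\da}u\|^2\right\}
\]
and the infimum is over all $g$ for which $gZg^{-1}$ is upper triangular.

For $\epsilon>0$ the left-hand side equals $(\tr\otimes\tau)\log|\cL|$ with $T$ in place of $X$, the logarithm of a Fuglede--Kadison determinant. This determinant is upper semicontinuous in norm, so we can let $\epsilon\to0$. It is multiplicative, and factorizes on block triangular matrices, for affiliated operators with $\tau\log^+|Y|<\infty$~\cite{HS07}. The resolvents of $T$ belong to this class, so \eqref{eq:lin} holds for $T$. We conclude that $\Lambda(sf_\nu(T))\ge I-s^2\|\nu\|^2$.

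\emph{The infimum.} If $c\min(1,\|U\|^2)\ge2s\|\nu\|$, the expression in braces is at least $2s|\int\varphi\,d\nu|$, because $|\varphi|\le1$. Otherwise $\|U\|\le C'\sqrt s$ for small $s$. As $Z_d$ is normal with spectrum in $E$, Cauchy's formula gives $\|\varphi(Z_d+U)-\varphi(Z_d)\|\le C\|U\|$. Therefore
\[
s\Big|\int\varphi\,d\nu\Big|=\left|(g^{-\da}u)^\da\,\varphi(Z_d+U)\,gv\right|\le(1+C'\sqrt s)\,\|q(Z_d)g^{-\da}u\|\,\|gv\| .
\]
The inequality $x^2+y^2\ge2xy$ finishes the proof.
\end{proof}

\subsection{Asymptotics of the tail}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Let $Y=f_\nu(T)$ and $Q_\nu=\int q\,d|\nu|$. We have to show that $t\,\cN_Y(t)\to2Q_\nu/\pi$.

Assume first that $\nu$ is supported on a totally disconnected compact subset $E$ of the bulk, on which the phase $\omega$ is continuous. Then $q\bar\omega$ is a uniform limit on $E$ of locally constant functions $\varphi$ with $|\varphi|\le q$. These are holomorphic near $E$. Lemma~\ref{le:lower} and \eqref{eq:upper} give $\Lambda(sY)/s\to2Q_\nu$ as $s\to0$.

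The functions $n_s(x)=\cN_Y(x/s)/s$ are non-increasing and bounded by $12\|\nu\|/x$. For every $y>0$,
\[
\int_0^\infty\frac{2x\,n_s(x)}{x^2+y^{-2}}\,dx=\frac{\Lambda(ysY)}s\longrightarrow2Q_\nu\,y .
\]
By Helly's theorem, dominated convergence and the uniqueness of the Stieltjes transform, $n_s(x)\to2Q_\nu/(\pi x)$. At $x=1$ this is the claim.

For general $\nu$, remove from the bulk a countable dense family of horizontal lines and one of vertical lines, all of $|\nu|$-measure zero. Given $\epsilon>0$, Lusin's theorem provides a compact subset $E$ of what remains, on which $\omega$ is continuous, with $\int_{\CC\setminus E}q\,d|\nu|<\epsilon$. Split $Y=Y'+Y''$ according to the restrictions of $\nu$ to $E$ and to its complement. The first case applies to $Y'$. By \eqref{eq:cheb} and \eqref{eq:upper}, $\limsup_t t\,\cN_{Y''}(t)\le4\epsilon$. Finally,
\[
\cN_{Y'}\big((1+\sqrt\epsilon)t\big)-\cN_{Y''}(\sqrt\epsilon\,t)\le\cN_Y(t)\le\cN_{Y'}\big((1-\sqrt\epsilon)t\big)+\cN_{Y''}(\sqrt\epsilon\,t).
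\]
We multiply by $t$, and let $t\to\infty$ and then $\epsilon\to0$.
\end{proof}

For $\nu=\delta_z$ the theorem says that the distribution of $|z-T|$ has density $2q(z)/\pi$ at the origin. Integrating against the Poisson kernel, we recover the formula of~\cite{JNNPZ,NT},
\begin{equation}
O_1(z)=\frac1\pi\lim_{\eta\to0}\left(\tau\frac{\eta}{|z-T|^2+\eta^2}\right)^2 . \label{eq:O1res}
\end{equation}

\subsection{Invariant subspaces}

We use three known facts about the Brown measure $\mu_T$ of $T$. It is the almost sure limit of the eigenvalue distribution of $X$~\cite{Sni}. It is absolutely continuous~\cite{BYZ}. For each Borel set $D$ there is a unique projection $p$ with $Tp=pTp$ and $\tau(p)=\mu_T(D)$ such that the compressions of $T$ by $p$ and by $1-p$ have Brown measures concentrated on $D$ and on $\CC\setminus D$, respectively~\cite{HS09}. This is the Haagerup--Schultz projection.

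\begin{proof}[Proof of Corollary~\ref{co:per}]
The singular values of the idempotent $e_N=\mathbf 1_D(X)$ which exceed $1$ are the numbers $1/\sin\theta_j$ with $\theta_j<\pi/2$. The total number of angles, divided by $N$, tends to $\min(\mu_T(D),1-\mu_T(D))$. So Theorem~\ref{th:conv} gives the convergence. The measure $|\db\mathbf 1_D|$ is half of the arc length on $\partial D$, so \eqref{eq:tail} gives \eqref{eq:per}.

Let $e=\mathbf 1_D(T)$. The range projections $p_N=\min(1,e_Ne_N^\da)$ and $p=\min(1,ee^\da)$ satisfy $p_N\tends p$. Hence $Tp=pTp$ and $\tau(p)=\mu_T(D)$. We pass to an almost surely convergent subsequence and use the upper semicontinuity of the logarithmic integral. For almost every $z$,
\[
\tau\log\left|p(z-T)p+1-p\right|\ge\int_D\log|z-\lambda|\,d\mu_T(\lambda).
\]
The same holds with $1-p$ and $\CC\setminus D$. The two left-hand sides add up to $\tau\log|z-T|$, and so do the two right-hand sides. Both inequalities are thus equalities. This identifies the Brown measures of the two compressions, and hence $p$. The kernel of $e$ is the range of $1-e$ and is treated in the same way.
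\end{proof}

\section{Examples}\label{sec:ex}

By conditioning, the results hold for random $A$ independent of $G$, if the assumptions hold almost surely with a deterministic limit $a$. By scaling, they hold for any fixed positive variance of the Gaussian part, with $O_1$ given by \eqref{eq:O1res} and a rescaled constant in \eqref{eq:weak}. Below, unbounded functions and domains are cut off outside the disk $|z|\le r_0$. We denote the right-hand side of \eqref{eq:per} by $\mathfrak p(D)$.

\begin{itemize}
\item \textit{Ginibre.} For the disk $|z|<r\le1$ we get $\mathfrak p(D)=\frac2\pi r\sqrt{1-r^2}$. For the left half-plane, which separates decaying modes from growing ones, $\mathfrak p(D)=\frac1{2\pi}$. The function $f(z)=\bar z$ gives the matrix with the eigenvectors of $X$ and the conjugate eigenvalues. For a normal matrix this would be the adjoint. Here its limit is unbounded, with $\cN_{f(T)}(t)\sim\frac4{3\pi t}$.

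\item \textit{Elliptic ensemble.} Let $X=\sqrt\varrho\,H+\sqrt{1-\varrho}\,G$, with $H$ from the GUE and $0\le\varrho<1$. Inside the ellipse, $\pi O_1(x+iy)=1-\frac{x^2}{(1+\varrho)^2}-\frac{y^2}{(1-\varrho)^2}$~\cite[Appendix A]{NT}. A cut along the real axis gives $\mathfrak p(D)=\frac{1+\varrho}{2\pi}$. A cut along the imaginary axis gives $\mathfrak p(D)=\frac{1-\varrho}{2\pi}$.

\item \textit{Biunitarily invariant ensembles with a Gaussian component.} Let $A=U\Sigma V$, with independent Haar unitaries $U,V$ and with bounded $\Sigma\ge0$ having a limiting spectral distribution. If $F$ is the radial distribution function of the eigenvalues of $X$, then $O_1(r)=F(r)(1-F(r))/(\pi r^2)$~\cite{BNST}. For the disk $|z|<r$,
\[
\mathfrak p(D)=\frac2\pi\sqrt{F(r)(1-F(r))}.
\]
This equals the density of small angles between two independent, uniformly distributed subspaces of dimensions $F(r)N$ and $(1-F(r))N$.
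\end{itemize}

\section{Summary}\label{sec:sum}

For complex Ginibre matrices with a bounded, $*$-convergent deformation, we have shown that functions of bounded variation of the matrix have a large $N$ limit. The limits form a commutative algebra of unbounded operators. The non-orthogonality of eigenvectors survives in this algebra as the conformal metric $\sqrt{O_1}\,|dz|$, which fixes the tail of every $f(T)$ and the density of small angles between invariant subspaces.

The Gaussian component enters through exact averages and through the Schur decomposition. Our proofs do not cover general independent entries, real matrices, or biunitarily invariant ensembles without such a component. Since \eqref{eq:tail} involves only $O_1$, we conjecture that it holds for the complex ensembles among these as well. A second open question concerns the two-point function of~\cite{NT}. We have found the term of order $s$ in $\Lambda(sf(T))$. The term of order $s^2$, if it exists, would be a renormalized version of \eqref{eq:HS}, and we expect the two-point function to appear there.

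\begin{appendices}
\section{Eigenvectors on the microscopic scale}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:kernel}]
By \eqref{eq:Phi},
\[
\Phi_N(z)-|z|^2=\max_{y\ge|z|^2}\left\{\tau\log(A^\da A-\bar zA-zA^\da+y)-y\right\}.
\]
The expression in braces is jointly concave on a convex set of pairs $(z,y)$, so $\Phi_N(z)-|z|^2$ is concave. The mean of $\Phi_N$ over the circle of radius $2r$ around $z$ is therefore at most $\Phi_N(z)+4r^2$.

Let $\chi(r)$ be the supremum, over open disks of radius $r$, of the expected number of eigenvalues in the disk. Jensen's formula and Lemma~\ref{le:pot} give $\chi(r)\le C(Nr^2+\log N)$. Since $O_{ii}\ge1$, \eqref{eq:BKMS} also gives $\chi(r)\le N^2r^2$. By \eqref{eq:BKMS} and the Cauchy--Schwarz inequality,
\[
\Big\langle\frac1N\sum_{|\lambda_i-z|<r}\kappa_i\Big\rangle\le r\sqrt{\chi(r)} .
\]

For $|\lambda_i-z|<2\ell$ we bound the two fractions in the lemma separately, using dyadic annuli around $z$ and $w$. The contribution is at most a constant times the sum of $\sqrt{\chi(r)}$ over dyadic $r\le8\ell$. This is $O(\sqrt N\ell+\log^{3/2}N)$, where the second bound on $\chi$ is used for $r<1/N$. For $|\lambda_i-z|\ge2\ell$ the difference of the fractions is at most $2\ell/|z-\lambda_i|^2$. Each of the $O(\log N)$ dyadic annuli then contributes $O(\sqrt N\ell)$.
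\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gram}]
Let $k=\lceil\alpha N\rceil$. By the Cauchy--Binet formula, $s_k(S)^{2k}$ is at most the sum of the Gram determinants of all sets of $k$ columns of $S$. We bound them with the Schur recursion of~\cite{CM,BD}.

Order the eigenvalues uniformly at random, and write $X=V\Delta V^\da$ with $V$ unitary and $\Delta$ upper triangular. The Jacobian of this change of variables depends only on the eigenvalues. Given $V$ and the eigenvalues, the entries $\Delta_{ij}$, $i<j$, are thus independent complex Gaussians of variance $1/N$ and mean $(V^\da AV)_{ij}$. We condition in this way and assume that all $|\lambda_i|\le r_0$.

The $j$-th eigenvector $x$ of $\Delta$ has $x_j=1$, $x_i=0$ for $i>j$, and $x_i=(\lambda_j-\lambda_i)^{-1}\sum_{l>i}\Delta_{il}x_l$ for $i<j$. The Gram determinant of the first $k$ normalized eigenvectors is the product of their values of $\|x\|^{-2}$. It therefore equals $\exp(-\sum_{i\le k}\xi_i)$, where
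\[
\xi_i=\sum_{i<j\le k}\log\Big(1+\frac{|\zeta_{ij}|^2}{N|\lambda_i-\lambda_j|^2}\Big),\qquad \zeta_{ij}=\frac{\sqrt N\sum_{l>i}\Delta_{il}x_l}{(\sum_{l>i}|x_l|^2)^{1/2}} .
\]
Given the rows of $\Delta$ below the $i$-th, each $\zeta_{ij}$ is a complex Gaussian of unit variance. So $|\zeta_{ij}|^2<\epsilon$ has conditional probability at most $\epsilon$, for $0<\epsilon<1$. Put $w_i=\sum_{i<j\le k}\min(1,N^{-1}|\lambda_i-\lambda_j|^{-2})$. By Markov's inequality, the terms with $|\zeta_{ij}|^2<\epsilon$ make up more than half of $w_i$ with conditional probability at most $2\epsilon$. Hence
\begin{equation}
\mathbb P\left(\xi_i<\epsilon w_i/4\ \big|\ \text{rows below the $i$-th}\right)\le2\epsilon . \label{eq:row}
\end{equation}

We claim that $w_i\ge c\alpha\log N$ for at least $k/2$ indices $i\le k$. For each level $m\ge1$ with $4^m\le\sqrt N$, divide $[-r_0,r_0]^2$ into $4^m$ equal squares. Call $i$ rich at level $m$ if the square of $\lambda_i$ contains at least $4^{-m}k/8$ points $\lambda_j$ with $i<j\le k$. At each level, at most $k/8+4^m\le k/4$ indices are not rich. So at least $k/2$ indices are rich at half of the levels or more. The term of $w_i$ with index $j$ is at least $cN^{-1}\sum_m4^m$, where the sum runs over the levels at which $\lambda_i$ and $\lambda_j$ share a square. Each rich level therefore contributes at least $ck/(8N)$ to $w_i$, which proves the claim.

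By \eqref{eq:row}, the probability that $\xi_i<\epsilon w_i/4$ for at least $k/4$ indices is at most $2^N(2\epsilon)^{k/4}$. We fix $\epsilon=\epsilon(\alpha)$ so that this is at most $4^{-N}$. Outside this event the Gram determinant is at most $N^{-c'k}$, with $c'=c\alpha\epsilon/16$. The first $k$ eigenvalues form a uniformly random subset, and there are at most $2^N$ subsets. So, with probability at least $1-2^{-N}-\mathbb P(\|X\|>r_0)$, all the Gram determinants obey this bound. Then $s_k(S)^{2k}\le2^NN^{-c'k}$, and the lemma holds with $\beta=c'/3$.
\end{proof}
\end{appendices}

\end{document}
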